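# The Q-Order of Kurchatov's Method for Least Squares Problems in Several Variables

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask whether Kurchatov's method, with the integral divided difference, converges Q-quadratically on smooth least squares problems with zero residual and full-rank Jacobian. It does if $\alpha>0$ and $\alpha^2\ge4\beta$, where $\alpha$ and $\beta$ measure the quadratic and cubic terms of the problem at the solution. In every dimension $d\ge2$ the constant 4 is optimal in a strong sense. Any smaller constant admits an open set of problems, each having starting points arbitrarily near the solution from which the Q-order is one. Such points are exceptional: for analytic problems with a generic cubic term, almost all nearby starting points give Q-order two. For certain problems with no quadratic term, however, Q-quadratic convergence fails on an open set of starting points.

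AMS Subject Classification (2020). 65H10; 49M15; 37D30

Keywords. Kurchatov method, least squares problems, local convergence, Q-order, divided differences

## 1 Introduction

Consider the nonlinear least squares problem

$$\min_x\ \tfrac12F(x)^TF(x),\tag{1.1}$$

where $F:\Omega\subseteq\mathbb R^d\to\mathbb R^m$ and $m\ge d$, and let $x^*$ be a solution with $F(x^*)=0$. Kurchatov's method [8, 12] starts from $x_{-1},x_0$ and computes

$$x_{n+1}=x_n-(Q_n^TQ_n)^{-1}Q_n^TF(x_n),\qquad Q_n=[2x_n-x_{n-1},x_{n-1};F].\tag{1.2}$$

It is valued as a derivative-free method having the same order as the Gauss-Newton method. The errors $e_n=x_n-x^*$ are known to satisfy

$$\|e_{n+1}\|\le C\big(\|e_n\|^2+\|e_{n-1}\|^2\|e_n\|\big),\tag{1.3}$$

which gives R-order at least two.

Argyros, Sharma and Kumar [2, Theorem 4.1] state the stronger, Q-quadratic estimate

$$\|e_{n+1}\|\le C\|e_n\|^2.\tag{1.4}$$

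They reason that the order does not exceed two, and infer that $\|x_n-x_{n-1}\|^2\le C^*\|e_n\|$. The same step occurs in [1, Corollary 3.3]. But (1.3) gives no lower bound on $\|e_n\|$. Q-orders need a separate proof even for the scalar secant method, for which see [13].

We therefore ask what Q-order (1.2) has, and whether (1.4) is valid at least for generic problems. The numbers $\alpha,\beta$ and the standing conditions $(C)$ are given in Section 2. Under these conditions we prove:

$(r_1)$ Estimate (1.4) holds if $\alpha>0$ and $\alpha^2\ge4\beta$.

$(r_2)$ For each $d\ge2$ and $\gamma<4$ there is an open set of problems with $\alpha^2>\gamma\beta$, each of which has sequences of Q-order one. So no genericity assumption on $F$ can guarantee (1.4), or any Q-order above one, for all nearby starting points.

$(r_3)$ For analytic $F$ with a generic cubic term, almost all nearby starting points give Q-order exactly two.

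$(r_4)$ For certain problems with $d\ge2$ and no quadratic term, $\|e_{n+1}\|/\|e_n\|^2$ grows exponentially along even $n$ for an open set of starting points.

The main result is $(r_2)$. Section 2 derives an exact error equation, Sections 3 and 4 prove $(r_1)$ and $(r_2)$, and Section 5 proves $(r_3)$ and $(r_4)$.

## 2 Error equation for the Kurchatov method

We use Euclidean norms and the following conditions $(C)$:

$(c_1)$ $F$ is of class $C^\infty$ near $x^*$.

$(c_2)$ $F(x^*)=0$, and $J=F'(x^*)$ has rank $d$.

$(c_3)$ $[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta$.

Write $Q^+=(Q^TQ)^{-1}Q^T$. Define symmetric multilinear maps with values in $\mathbb R^d$ by

$$A=\tfrac12J^+F''(x^*),\qquad B=\tfrac16J^+F'''(x^*),$$

and set

$$\alpha=\min_{\|v\|=1}\|A(v,v)\|,\qquad \beta=\max_{\|v\|=\|w\|=1}\|B(v,v,w)\|.$$

Every pair $(A,B)$ occurs, for instance for $F(x)=x+A(x,x)+B(x,x,x)$. In all proofs we take $x^*=0$ and write (1.2) as $e_{n+1}=\Phi(e_{n-1},e_n)$.

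The next lemma is an exact form of the usual error expansion (compare [5]).

**Lemma 2.1.** Assume $(C)$. There are bilinear maps $\tilde A_{p,q}$ and trilinear maps $\tilde B_p$, depending smoothly on small $p,q$, with $\tilde A_{0,0}=A$, $\tilde B_0=B$ and

$$\Phi(p,q)=\tilde A_{p,q}(q,q)+\tilde B_p(p,p,q).\tag{2.1}$$

Moreover, there are $L\ge1$ and a ball $U$ about $x^*$ such that, for $x_{-1},x_0\in U$, the iterates stay in $U$ and the numbers $\mu_n=L\max\{\|e_n\|,\|e_{n-1}\|^2\}$ satisfy

$$\mu_0\le\tfrac12,\qquad\|e_{n+1}\|\le\mu_n\|e_n\|,\qquad\mu_{n+1}\le L\|e_n\|\mu_n\le\mu_n^2.\tag{2.2}$$

**Proof.** Put $Q=\frac12\int_{-1}^1F'(q+\theta(q-p))\,d\theta$. Since $Q^+Q=I$ and $F(q)=[q,0;F]q$, we have $\Phi(p,q)=M(p,q)q$ with the smooth matrix $M=Q^+(Q-[q,0;F])$. Taylor expansion gives

$$M(0,q)=A(q,\cdot)+O(\|q\|^2),\qquad M(p,0)=B(p,p,\cdot)+O(\|p\|^3).$$

Hence (2.1) holds with

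$$\tilde A_{p,q}=\int_0^1\partial_qM(p,\theta q)\,d\theta,\qquad\tilde B_p=\int_0^1(1-\theta)\,\partial_p^2M(\theta p,0)\,d\theta.$$

Thus $\|\Phi(p,q)\|\le L\|q\|\max\{\|q\|,\|p\|^2\}$ near the origin for some $L\ge1$. Take $U$ small, of radius at most $1/(2L)$. Then (2.2) follows by induction. $\square$

A *run* is a sequence (1.2) that starts in $U$ and never equals $x^*$. By (2.2), every run converges Q-superlinearly, and $\|e_n\|\le2^{-2^n}$. Its *Q-order* [9, 10] is

$$\liminf_{n\to\infty}\frac{\log\|e_{n+1}\|}{\log\|e_n\|}.$$

## 3 Q-quadratic convergence for $\alpha^2\ge4\beta$

**Theorem 3.1.** Assume $(C)$, $\alpha>0$ and $\alpha^2\ge4\beta$. Then every run satisfies

$$\limsup_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|^2}\le\frac32\bar\alpha,\qquad\text{where }\ \bar\alpha=\max_{\|v\|=1}\|A(v,v)\|.$$

**Proof.** Put $u_n=\|e_n\|/\|e_{n-1}\|^2$. By Lemma 2.1 there are nonnegative $\varepsilon_n=o(2^{-n})$ such that

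$$\alpha-\varepsilon_n-\frac{\beta+\varepsilon_n}{u_n}\le u_{n+1}\le\bar\alpha+\varepsilon_n+\frac{\beta+\varepsilon_n}{u_n}.\tag{3.1}$$

Let $l_n=\frac\alpha2(1+2^{-n})$. If $n$ is large and $u_n\ge l_n$, then $\beta\le\alpha^2/4$ gives

$$u_{n+1}\ge\frac\alpha2\Big(1+\frac1{2^n+1}\Big)-\Big(1+\frac2\alpha\Big)\varepsilon_n\ge l_{n+1}.$$

So either $u_n<l_n$ for all large $n$, or $u_n\ge l_n$ for all large $n$. In the first case $\limsup u_n\le\alpha/2$. In the second, (3.1) gives $\limsup u_n\le\bar\alpha+2\beta/\alpha\le\frac32\bar\alpha$. $\square$

## 4 Q-order one for an open set of problems

**Theorem 4.1.** Let $d\ge2$ and $0<\gamma<4$. There is a nonempty open set $\mathcal O$ of pairs $(A,B)$, all satisfying $\alpha^2>\gamma\beta$, with the following property. Assume $(C)$ and $(A,B)\in\mathcal O$, and let $\psi$ be any positive function with $\psi(t)\to0$ as $t\downarrow0$. Then every neighborhood of $x^*$ contains the starting points of a run for which

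$$\|e_{n+1}\|\ge\psi(\|e_n\|)\,\|e_n\|\quad\text{for infinitely many }n.\tag{4.1}$$

In particular, taking $\psi(t)=1/|\log t|$ for small $t$ gives a run of Q-order one.

The idea is as follows. If $e_n$ is extremely small compared with $e_{n-1}$, the next step gains only a factor of about $\|e_{n-1}\|^2$. We must produce such near misses infinitely often, by a mechanism that survives perturbation. We use two directions along which the iteration almost terminates. A scalar $h$ measures the miss, and returns approximately under the tent map

$$h\mapsto h+\delta\quad(h<0),\qquad h\mapsto\delta-13h\quad(h>0).$$

This map stretches every interval until it meets $0$.

**The model.** For $X=(X_1,X_2,Y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $b>0$, define symmetric maps by

$$A^0(X,X)=(X_1^2-X_2^2-\|Y\|^2,\ -2X_1X_2,\ 4X_1Y),\qquad B^b(X,X,X)=-b\|X\|^2X.$$

Then

$$\|A^0(X,X)\|^2=\|X\|^4+12X_1^2\|Y\|^2,\qquad B^b(X,X,W)=-\tfrac b3\big(\|X\|^2W+2\langle X,W\rangle X\big),$$

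so $\alpha=1$ and $\beta=b$.

Let $v_1=(1,0,0)$, $v_2=(-\frac12,\frac{\sqrt3}2,0)$ and $H_j=v_j^\perp$. The map $A^0(v_j,\cdot)$ fixes $v_j$ and reverses the perpendicular direction in the $(X_1,X_2)$-plane. It multiplies the $Y$-directions by $2$ if $j=1$ and by $-1$ if $j=2$. Thus, for $\xi\in H_j$,

$$A^0(v_j,\xi)\in H_j,\qquad\|A^0(v_j,\xi)\|\ge\|\xi\|,\qquad B^b(v_j,v_j,\xi)=-\tfrac b3\xi.\tag{4.2}$$

Fix $N\ge3$ so large that $b_*=1/(4\cos^2(\pi/N))$ satisfies $\gamma b_*<1$. Define

$$\bar u_1=1,\qquad\bar u_{n+1}=1-b/\bar u_n,\qquad\delta=\bar u_{N-1}.$$

At $b=b_*$ we have $\bar u_n=\sqrt{b_*}\,\sin\frac{(n+1)\pi}N\big/\sin\frac{n\pi}N$, and therefore

$$\delta=0,\qquad b_*\le\bar u_n\le1\quad(1\le n\le N-2),\qquad\prod_{n=1}^{N-2}\frac{b_*}{\bar u_n^2}=1.\tag{4.3}$$

Differentiating the recursion shows that $d\delta/db<0$ at $b_*$. We may therefore use $\delta$ as the parameter in place of $b$.

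**Coordinates.** Let $D_i=\{\eta\in H_i:\|\eta\|\le6\}$. Given a scale $\sigma>0$, a point $z=(s,\xi,h)\in\mathbb R\times H_i\times\mathbb R$ and $\eta\in D_i$, define a pair of consecutive errors by

$$P_i(z,\eta)=\big(\sigma s(v_i+\xi),\ (\sigma s)^2h(v_i+\eta)\big).$$

Put $\kappa_{ij}=1$ if $i=j$ and $\kappa_{ij}=-13$ if $i\ne j$. In this section, primes label new values of the coordinates.

**Lemma 4.2.** There are $K\ge1$, $\delta>0$ and a nonempty open set $\mathcal O$ of pairs satisfying $\alpha^2>\gamma\beta$ such that the following holds. Put $\varepsilon=1/(500K^3)$ and

$$Z_i=\{z\in\mathbb R\times H_i\times\mathbb R:\ \|z\|\le11K\delta,\ -19\delta\le h\le\tfrac32\delta\}.$$

Assume $(C)$ and $(A,B)\in\mathcal O$, and let $\sigma$ be small enough, depending on $F$. Then for $i,j\in\{1,2\}$ there are smooth maps

$$E_{ij}:Z_i\times D_j\to\operatorname{int}D_i,\qquad G_{ij}=(s',\xi',h'):Z_i\times D_j\to\mathbb R\times H_j\times\mathbb R$$

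with these properties:

(i) $N$ steps of (1.2) take $P_i(z,E_{ij}(z,\eta'))$ to $P_j(G_{ij}(z,\eta'),\eta')$. If $sh\neq0$, then $s'\ne0$.

(ii) $\|G_{ij}\|<11K\delta$ and $|h'-\kappa_{ij}h-\delta|<\delta/2$.

(iii) There are vectors $c_{ij}(\eta')$, of norm at most $K/2$ and with last coordinate $\kappa_{ij}$, such that

$$\|\partial_zG_{ij}-c_{ij}\,dh\|<\varepsilon,\quad\|\partial_{\eta'}G_{ij}\|<\varepsilon,\quad\|\partial_zE_{ij}\|<K,\quad\|\partial_{\eta'}E_{ij}\|<\varepsilon.$$

(iv) If $h'(z,\eta')=0$ for one $\eta'$, then $E_{ij}(z,\cdot)$ and $G_{ij}(z,\cdot)$ are constant.

(v) If $(p,q)=P_i(z,\eta)$ with $(z,\eta)\in Z_i\times D_i$, then $\|\Phi(p,q)\|\ge(\sigma s)^2\|q\|/20$.

**Proof.** *Step 1: a smooth description of $N$ steps.* Write $v=v_i+\xi$ and $\omega=v_i+\eta$. With $u_n=\langle w_n,v_j\rangle$ and $f_n=w_n/u_n$, define

$$\begin{aligned}
w_0&=h\tilde A(\omega,\omega)+\tilde B(v,v,\omega),\\
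w_1&=\tilde A(f_0,f_0)+hu_0^{-1}\tilde B(\omega,\omega,f_0),\\
w_{n+1}&=\tilde A(f_n,f_n)+u_n^{-1}\tilde B(f_{n-1},f_{n-1},f_n),\qquad1\le n\le N-2.
\end{aligned}\tag{4.4}$$

Here $\tilde A,\tilde B$ are evaluated at the current pair of iterates. Put $t_0=(\sigma s)^4hu_0$ and $t_n=t_{n-1}^2u_n$. By (2.1), the $N$ iterates following $P_i(z,\eta)$ are

$$t_0f_0,\ \dots,\ t_{N-2}f_{N-2},\ t_{N-2}^2w_{N-1}.$$

Set

$$T_{ij}(z,\eta)=(s',\xi',w')=(t_{N-2}/\sigma,\ f_{N-2}-v_j,\ w_{N-1}).$$

Wherever $u_0,\dots,u_{N-2}$ are nonzero, this map is smooth in $(\sigma,z,\eta)$, including at $\sigma=0$ and at $h=0$. At $\sigma=0$ we have $s'=0$, $\tilde A=A$ and $\tilde B=B$, so $T_{ij}$ depends on $F$ only through $(A,B)$, and does so smoothly. The last two iterates form the pair $P_j((s',\xi',h'),\eta')$ provided that

$$w'(z,\eta)=h'(v_j+\eta').\tag{4.5}$$

We shall solve (4.5) for $(\eta,h')$ in terms of $(z,\eta')$.

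*Step 2: the base point.* Take $\sigma=0$, $(A,B)=(A^0,B^{b_*})$ and $z=0$. Then $w_0=-b_*(v_i+\eta/3)$. Choose $\eta=\eta_{ij}$, where

$$\eta_{ii}=0,\qquad\eta_{ij}=-3(v_i+2v_j)\quad(i\ne j).$$

These vectors lie in $H_i$ and have norm at most $\sqrt{27}<6$. They give $w_0=-b_*v_j$ and $w_0=2b_*v_j$, respectively. Hence $f_n=v_j$ for $0\le n\le N-2$, $u_n=\bar u_n$ for $n\ge1$, and $w'=0$. Moreover,

$$u_0^{-1}\langle B^{b_*}(\omega,\omega,v_j),v_j\rangle=-\frac{b_*}{3u_0}\big(\|\omega\|^2+2\langle\omega,v_j\rangle^2\big)=\kappa_{ij}.$$

Indeed, for $i\neq j$ we have $\omega=-2v_i-6v_j$, $\|\omega\|^2=28$ and $\langle\omega,v_j\rangle=-5$.

*Step 3: linearization.* Let dots denote first variations with respect to $(z,\eta,b)$ at the base point. Since $\dot f_n\in H_j$, (4.2) and (4.4) give $\dot u_1=\kappa_{ij}\dot h$ and, for $1\le n\le N-2$,

$$\dot w_{n+1}=2A^0(v_j,\dot f_n)-\frac{b_*}{3\bar u_n}(2\dot f_{n-1}+\dot f_n)+\Big(\frac{b_*\dot u_n}{\bar u_n^2}-\frac{\dot b}{\bar u_n}\Big)v_j.\tag{4.6}$$

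Taking components along $v_j$ and using the product in (4.3), we get

$$\langle\dot w',v_j\rangle=\kappa_{ij}\dot h+\dot\delta.\tag{4.7}$$

Suppose now that $\dot h=\dot\delta=0$. Then $\dot u_n=0$ for $n\geq1$, and $\dot w_1=2A^0(v_j,\dot f_0)$ has norm at least $\|\dot f_0\|$. If $\|\dot w_n\|\ge\|\dot f_{n-1}\|$ for some $1\le n\le N-2$, then (4.2), (4.3) and (4.6) give

$$\|\dot f_n\|=\|\dot w_n\|/\bar u_n\ge\|\dot f_{n-1}\|,\qquad\|\dot w_{n+1}\|\ge2\|\dot f_n\|-\|\dot f_n\|=\|\dot f_n\|.$$

By induction,

$$\dot w'\in H_j\quad\text{and}\quad\|\dot w'\|\ge\|\dot\xi'\|\ge\|\dot f_0\|\qquad\text{whenever }\dot h=\dot\delta=0.\tag{4.8}$$

When only $\eta$ varies, $\dot w_0=-b_*\dot\eta/3$ lies in $H_i$, whereas $w_0\notin H_i$. So $\dot\eta\mapsto\dot f_0$ is injective. By (4.8), $\partial_\eta w'$ is an isomorphism from $H_i$ onto $H_j$.

*Step 4: solving (4.5).* At the base point, $(\eta,h')=(\eta_{ij},0)$ solves (4.5) for every $\eta'\in D_j$. The derivative with respect to $(\eta,h')$ is invertible, because $v_j+\eta'\notin H_j$.

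Since $D_j$ is compact, the implicit function theorem gives a neighborhood $V$ of $(\eta_{ij},0)$, independent of $\eta'$, in which (4.5) has exactly one solution. This holds for all small $z$ and all maps $T_{ij}$ that are $C^2$-close to the base map. The solution defines $E_{ij}=\eta$ and $G_{ij}=(s',\xi',h')$, which depend continuously in $C^1$ on $T_{ij}$.

Property (i) follows from Step 1. If $h'=0$, then $w'(z,\eta)=0$, so the same $(\eta,0)$ solves (4.5) for every $\eta'$. Uniqueness in $V$ gives (iv).

*Step 5: the constants.* First take $\sigma=0$ and $(A,B)=(A^0,B^b)$. At $z=0$, $\delta=0$ we have $E_{ij}\equiv\eta_{ij}$ and $G_{ij}\equiv0$, so both $\eta'$-derivatives vanish.

At the same point, (4.5) and (4.7) give $\dot h'=\kappa_{ij}\dot h+\dot\delta$. If $\dot h=\dot\delta=0$, it follows that $\dot w'=0$, and then $\dot\xi'=0$ by (4.8). Hence

$$G_{ij}=h\,c_{ij}(\eta')+\delta\,g_{ij}(\eta')+O(\|z\|^2+\delta^2),$$

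where $c_{ij}$ and $g_{ij}$ are smooth, with last coordinates $\kappa_{ij}$ and $1$.

Choose $K\ge1$ so that $K/2$ bounds $\|c_{ij}\|$, $\|g_{ij}\|$ and $\|\partial_zE_{ij}\|$ at $z=0$, $\delta=0$, for all $i,j,\eta'$. On $Z_i\times D_j$ we then have

$$\|G_{ij}\|\le10K\delta+O(\delta^2),\qquad h'=\kappa_{ij}h+\delta+O(\delta^2),$$

and all first derivatives are within $O(\delta)$ of their base values. So (ii), (iii) and $\|E_{ij}\|<6$ hold for small $\delta>0$.

At $z=0$, $\delta=0$ we also have $\|w_0\|\ge b_*\|\omega\|/3>\|\omega\|/12$ for all $\eta\in D_i$. Thus $\|w_0\|>\|\omega\|/20$ on $Z_i\times D_i$ for small $\delta$. This inequality implies (v), since $\Phi(p,q)=(\sigma s)^4hw_0$.

Fix such a $\delta$, and with it $b<b_*$. All these inequalities are strict and hold on compact sets. They persist, together with $\alpha^2>\gamma\beta$, for $(A,B)$ in a neighborhood $\mathcal O$ of $(A^0,B^b)$. For each $F$ with $(A,B)\in\mathcal O$, they then persist for small $\sigma>0$. $\square$

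Fix $F$ and $\sigma$ as in Lemma 4.2. A *sheet of type $i$* over a compact interval $I$ of positive length is a $C^1$ map $\zeta=(s,\xi,h):I\times D_i\to Z_i$, in the variables $(\tau,\eta)$, that satisfies everywhere

$$s\ne0,\qquad\partial_\tau h\ne0,\qquad\|\partial_\tau\zeta\|\le K|\partial_\tau h|,\qquad\|\partial_\eta\zeta\|\le2\varepsilon.$$

Suppose that $h$ has no zero on the sheet. Choose $j=i$ if $h<0$, and $j\ne i$ if $h>0$. For $\tau\in I$ and $\eta'\in D_j$, the map $\eta\mapsto E_{ij}(\zeta(\tau,\eta),\eta')$ is a contraction of $D_i$ with constant $2K\varepsilon\le\frac12$. Its fixed point $\pi(\tau,\eta')$ is of class $C^1$. Define the *successor* of $\zeta$ by

$$\zeta'(\tau,\eta')=G_{ij}\big(\zeta(\tau,\pi(\tau,\eta')),\eta'\big).$$

**Lemma 4.3.** The successor is a sheet of type $j$ over $I$. Starting from any sheet on which $h$ has no zero, finitely many successors lead to a sheet with $h(\tau_0,\cdot)\equiv0$ for some $\tau_0\in I$.

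**Proof.** By (ii),

$$h+\tfrac12\delta<h'<\tfrac32\delta\quad\text{if }h<0,\qquad-19\delta<h'<\tfrac32\delta\quad\text{if }0<h\le\tfrac32\delta.\tag{4.9}$$

So $\zeta'$ takes values in $Z_j$. Also $s'\neq0$ by (i).

Differentiating the fixed point equation gives $\|\partial_{\eta'}\pi\|\le2\varepsilon$ and $\|\partial_\tau\pi\|\le2K\|\partial_\tau\zeta\|$. Since $\|\partial_zG_{ij}\|\le K$, we obtain

$$\|\partial_{\eta'}\zeta'\|\le4K\varepsilon^2+\varepsilon\le2\varepsilon.$$

Let $\chi$ be the value of $\partial_\tau h$ at $(\tau,\pi(\tau,\eta'))$. From $\partial_\tau\zeta'=\partial_zG_{ij}(\partial_\tau\zeta+\partial_\eta\zeta\,\partial_\tau\pi)$ and (iii) we get

$$\|\partial_\tau\zeta'-\chi c_{ij}\|\le\varepsilon K|\chi|+4\varepsilon K^3|\chi|\le|\chi|/100.$$

Therefore

$$|\partial_\tau h'|\ge(|\kappa_{ij}|-0.01)|\chi|,\qquad\|\partial_\tau\zeta'\|\le(K/2+0.01)|\chi|\le K|\partial_\tau h'|,\tag{4.10}$$

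and $\zeta'$ is a sheet.

Suppose that successors could be formed forever. By (4.9), a step that keeps the type raises $\min h$ by at least $\delta/2$. So at most 38 consecutive steps keep the type. By (4.10), any 39 consecutive steps then multiply $\min|\partial_\tau h|$ by at least $12\cdot0.99^{38}>7$. This is impossible, since every sheet over $I$ has $|I|\min|\partial_\tau h|\le21\delta$.

Hence some successor $\zeta'$ has $h'(\tau_0,\eta_0')=0$ at some point. By (iv), $\pi(\tau_0,\eta'_0)$ solves the fixed point equation at $\tau_0$ for every $\eta'$. So $\pi(\tau_0,\cdot)$ is constant, and (iv) gives $h'(\tau_0,\cdot)\equiv0$. $\square$

**Proof of Theorem 4.1.** Start with the sheet $\zeta_0(\tau,\eta)=(\delta,0,\tau)$ of type 1 over $[\delta/2,\delta]$. By Lemma 4.3 we reach a sheet with $h(\tau_0,\cdot)\equiv0$.

Consider the pairs $(p,q)=P_i(\zeta(\tau,\eta),\eta)$ on that sheet. Since $\partial_\tau h\ne0$, we have $q\ne0$ for $\tau\ne\tau_0$. As $\tau\to\tau_0$, we have $q\to0$ uniformly in $\eta$, while $|s|$ stays bounded below. Hence there is a compact subinterval of positive length, close to $\tau_0$ but not containing it, on which $\psi(\|q\|)\le(\sigma s)^2/20$. By (v), all pairs over this subinterval satisfy

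$$\|\Phi(p,q)\|\ge\psi(\|q\|)\|q\|.\tag{4.11}$$

Restrict the sheet to this subinterval and repeat. We obtain sheets $\zeta_k$ of types $i_k$ over nested compact intervals, with fixed point maps $\pi_k$. None of them has a zero of $h$, and infinitely many satisfy (4.11). Let $\tau_*$ lie in all the intervals.

There are $\eta_k\in D_{i_k}$ with $\eta_k=\pi_k(\tau_*,\eta_{k+1})$ for all $k$. Indeed, any finite number of these equations can be solved backwards, and compactness gives a solution of all of them. By (i), the sequence started from $P_1(\zeta_0(\tau_*,\eta_0),\eta_0)$ satisfies

$$(e_{kN-1},e_{kN})=P_{i_k}(\zeta_k(\tau_*,\eta_k),\eta_k)\quad\text{for all }k.$$

Since $e_{kN}\ne0$ for all $k$ and $\Phi(p,0)=0$, it is a run, and (4.11) gives (4.1). Its starting points are $O(\sigma)$, and $\sigma$ may be arbitrarily small. $\square$

**Remark 4.1.** (a) For square systems, a small $C^3$ perturbation of $F$ moves $x^*$ and $(A,B)$ only slightly. So the theorem applies to a $C^3$-open set of smooth systems.

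(b) Stretching an interval until it meets a singularity is Williams' argument for the Lorenz attractor [14]. Making such intersections persist through two overlapping branches is the blender idea of Bonatti and Díaz [4]. Persistent dynamics for maps that blow up a point is studied in [3], and the successor is a graph transform in the sense of [6]. The contribution here is to find this structure in (1.2), arbitrarily close to the threshold of Theorem 3.1.

## 5 Q-order for typical starting points

We use two standard facts.

- A subharmonic function on a disc, if not identically $-\infty$, is finite at almost every real point of the disc [11].
- At a fixed point of a $C^1$ map, not necessarily invertible, there is a local manifold whose orbits converge to that point. It is tangent to the spectral subspace of the eigenvalues of modulus less than one [6].

**Theorem 5.1.** Assume $(C)$, let $F$ be real analytic, and suppose that

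$$v=A(v,v)+B(v,v,v)\tag{5.1}$$

has a nonzero solution in $\mathbb C^d$. Then almost every pair $(x_{-1},x_0)$ close to $(x^*,x^*)$ starts a run with $\log\|e_{n+1}\|/\log\|e_n\|\to2$.

**Proof.** The map $\Phi$ extends holomorphically. After enlarging $L$, (2.1) and (2.2) hold for starting pairs in a small polydisc of $\mathbb C^{2d}$. There the functions $g_n=2^{-n}\log\mu_n$ are plurisubharmonic. By (2.2) they decrease to a limit $g<0$, which is plurisubharmonic or identically $-\infty$. This is a Green function in the manner of [7].

At a point where $g>-\infty$, (2.2) gives

$$2g_{n+1}-g_n\le2^{-n}\log(L\|e_n\|)\le g_n.\tag{5.2}$$

So $2^{-n}\log\|e_n\|\to g$, and the ratio of consecutive logarithms tends to two.

It suffices to find one complex point where $g>-\infty$. Indeed, the first fact above, applied to one variable at a time, and Fubini's theorem then show that $g>-\infty$ at almost every real point.

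Let $v\neq0$ solve (5.1), and choose a linear form $\lambda$ with $\lambda(v)=1$. Write $(p,q)=(tf,t^2w)$ with $\lambda(f)=1$. One step of the method becomes

$$(t,f,w)\mapsto\Big(t^2\lambda(w),\ \frac w{\lambda(w)},\ \frac{\tilde A(w,w)+\tilde B(f,f,w)}{\lambda(w)^2}\Big).$$

This map is holomorphic near its fixed point $(0,v,v)$. The range of its derivative there lies in $\{t=0\}$, and so do the generalized eigenspaces of all nonzero eigenvalues. Hence the stable subspace is not contained in $\{t=0\}$, and the stable manifold contains points with small $t\ne0$.

Along the orbit of such a point, $\log|t_{n+1}|=2\log|t_n|+O(1)$. Thus $2^{-n}\log|t_n|$ is bounded below, and $g>-\infty$. $\square$

**Remark 5.1.** (a) The hypothesis on (5.1) holds whenever $B(v,v,v)\ne0$ for all complex $v\ne0$, hence for all $B$ outside a proper algebraic set. In that case Bézout's theorem gives $3^d$ solutions counted with multiplicity, and $v=0$ is a simple one.

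(b) Inequality (5.2) does not use analyticity. So every run of Q-order below two satisfies $\|e_n\|^{1/2^n}\to0$. The poor steps in Theorem 4.1 follow exceptionally good ones and do not harm the R-order.

Q-order two is weaker than (1.4). The next result shows that (1.4) can fail on an open set of starting points.

**Theorem 5.2.** For each $d\ge2$ there is a nonempty open set $\mathcal B$ of symmetric trilinear maps with the following property. Assume $(C)$, $A=0$ and $B\in\mathcal B$. Then there is $\Lambda>1$ such that every neighborhood of $(x^*,x^*)$ contains a nonempty open set of pairs starting runs with

$$\|e_{n+1}\|\ge C\Lambda^n\|e_n\|^2\quad\text{for all even }n,$$

where $C>0$ depends on the run. This holds with $\Lambda=\sqrt2$ at the root $x^*=0$ of

$$F(X_1,X_2)=(X_1+X_1^3-3X_2^3,\ \ X_2+X_1^3-2X_2^3).\tag{5.3}$$

**Proof.** For vectors $f_n$ with first coordinate one, consider the recursion

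$$\varphi_nf_{n+1}=B(f_{n-1},f_{n-1},f_n),\tag{5.4}$$

where $\varphi_n$ is the normalizing scalar. First take $B(X,X,X)=(X_1^3-3X_2^3,\ X_1^3-2X_2^3,\ 0)$. Let $\xi_n$ be the second coordinate of $f_n$, and put $\theta_n=\xi_{n-1}^2\xi_n$. Then

$$\varphi_n=1-3\theta_n,\qquad\xi_{n+1}=\frac{1-2\theta_n}{1-3\theta_n}.$$

There is an orbit of period four with

$$(\xi_0,\xi_1,\xi_2,\xi_3)=(0,1,1,\tfrac12),\qquad(\varphi_0,\varphi_1,\varphi_2,\varphi_3)=(1,1,-2,-\tfrac12).$$

Along it, $\dot\xi_{n+1}=\dot\theta_n/\varphi_n^2$ gives

$$\dot\xi_1=\dot\xi_0/4,\qquad\dot\xi_2=0,\qquad\dot\xi_3=\dot\xi_0/8,\qquad\dot\xi_4=\dot\xi_0/2.$$

So the only nonzero multiplier of the cycle is $\frac12$. For $B$ in a neighborhood $\mathcal B$, the cycle persists and is attracting, and its scalars satisfy

$$\Lambda^4:=\left|\frac{\varphi_0\varphi_2}{\varphi_1\varphi_3}\right|>1.$$

For (5.3) this number equals 4.

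Now write the actual errors as $e_n=t_nf_n$, with $f_n$ normalized as before. Put $\varepsilon_n=\|e_{n-1}\|+\|e_n\|/\|e_{n-1}\|$. Since $A=0$, we have $\tilde A_{p,q}=O(\|p\|+\|q\|)$. So, near the cycle, (2.1) gives

$$e_{n+1}=t_{n-1}^2t_n\big(B(f_{n-1},f_{n-1},f_n)+O(\varepsilon_n)\big).$$

Require that $e_{-1},e_0\ne0$, that $\varepsilon_0$ be small, and that $(f_{-1},f_0)$ be near the corresponding point of the cycle. These are open conditions. By (2.2), $\varepsilon_n\le2\mu_0^{2^{n-1}}$ for $n\geq1$, so $\sum\varepsilon_n$ is small.

In an adapted norm, the distance $a_k$ of $(f_{4k-1},f_{4k})$ from that point of the cycle satisfies

$$a_{k+1}\le\rho a_k+O(\varepsilon_{4k}+\dots+\varepsilon_{4k+3})$$

with $\rho<1$. Hence the $a_k$ remain small and are summable.

The quotients $u_n=t_n/t_{n-1}^2$ therefore satisfy $u_nu_{n+1}=\varphi_n(1+r_n)$, where the $\varphi_n$ are the periodic scalars and the $|r_n|$ are small and summable. For odd $n$, it follows that $|u_{n+4}/u_n|$ differs from $\Lambda^4$ by a summable relative error. Thus $|u_n|\ge C\Lambda^n$ for odd $n$. Since $\|e_{n+1}\|/\|e_n\|^2$ is comparable to $|u_{n+1}|$, the theorem follows. $\square$

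**Remark 5.2.** (a) Cut off the cubic terms of (5.3) away from the origin and replace $F$ by $F(\nu x)/\nu$. The Lipschitz conditions of [2, Theorem 4.1] then hold on $\mathbb R^2$, with constants that tend to zero with $\nu$. So estimates (4.5) and (4.6) of [2] are false in general, as is the corresponding estimate in [1, Corollary 3.3]. Convergence with R-order at least two is unaffected.

(b) Our results concern the divided difference $(c_3)$. For (5.3) it coincides with the usual componentwise one, because each component is a sum of functions of one variable.

(c) Theorem 4.1 gives an open set of problems with special starting points, and Theorem 5.2 gives an open set of starting points for special problems. We do not know whether there is an open set of pairs $(A,B)$ for which (1.4) fails on a set of starting points of positive measure.
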